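# The multiple Steiner TSP with cyclic order on terminals: F-partition facets and their strengthening by stars

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Steiner F-partition inequalities for the Multiple Steiner TSP with Order Constraints (MSTSPOC). The graph is complete, and each salesman has at least three terminals and four Steiner nodes. Mahjoub, Taktak and Uchoa (2025) gave necessary conditions, and separate sufficient conditions, for these inequalities to define facets. We determine exactly when they do. It turns out that this never happens for a salesman with more than three terminals, so the published sufficient conditions are incorrect. We then strengthen the inequalities by counting a whole star of edges of F as a single edge. When some Steiner node is not met by F, we characterize the facets of the new family by conditions that can be tested in polynomial time. On suitable instances with $n$ nodes, the family yields at least $2^{n^2/18-O(n)}$ facets. For a fixed handle, it can be separated exactly in linear time.

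**Keywords** Steiner TSP · Order constraints · F-partition inequality · Facet · Factor-critical graph

**Mathematics Subject Classification** 90C57 · 90C10 · 52B05

## 1 Introduction and related works

An instance of the MSTSPOC consists of an edge-weighted graph $G=(V,E)$ and a set $K$ of salesmen. Salesman $k$ has a cyclically ordered set $T_k\subseteq V$ of *terminals*, and the nodes of $S_k=V\setminus T_k$ are his *Steiner nodes*. A *tour* for $k$ is an elementary cycle that meets all his terminals in the given order. The goal is a cheapest edge set containing a tour for every salesman.

### 1.1 Previous works and our contributions

The problem comes from the design of survivable multilayer networks. Borne et al. (2013) proposed a cut formulation for it, and Taktak (2024) developed a Branch-and-Cut algorithm on this formulation. The closest work to ours is the polyhedral study of Mahjoub et al. (2025). For each of the basic, Steiner cut and non-consecutive terminals inequalities whose facial structure they examine, they state an exact facet criterion. For the Steiner F-partition inequalities, they leave a gap between necessary conditions (their Theorem 8) and sufficient conditions (their Theorem 9).

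We work in their setting: $G$ is complete, and $|T_k|\ge3$ and $|S_k|\ge4$ for all $k$. Our contributions are the following.

1. Theorem 1 lists all facet-defining Steiner F-partition inequalities. There are two types, and both require $|T_k|=3$. In particular, Theorem 9 of Mahjoub et al. (2025) fails for $|T_k|\ge4$. The validity of the inequalities is not affected.
2. We introduce the *star F-partition inequalities*, which make use of the order. Theorem 2, our main result, gives necessary and sufficient conditions for them to define facets, provided that some Steiner node is not met by $F$.
3. For odd $|T_k|<|S_k|$, we lift the odd-wheel inequalities, in which $F$ matches the terminals to distinct Steiner nodes, to facets (Corollary 1). We also obtain at least $2^{n^2/18-O(n)}$ facets on suitable instances with $n$ nodes (Corollary 2). For comparison, the section cut, Steiner cut and non-consecutive terminals families have $2^{O(n)}$ members per salesman.
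4. Theorem 3 shows that other nonnegative coefficients on supports of the same kind give no further facets, apart from nonnegativity constraints. Proposition 2 gives an exact separation algorithm for a fixed handle.

### 1.2 Other related works

F-partition inequalities go back to Mahjoub (1994). Mahjoub and Pesneau (2008) study Steiner versions for 2-edge connected subgraphs. The idea of using order information to strengthen TSP inequalities is familiar from the precedence-constrained problem (Balas et al. 1995; Ascheuer et al. 2000).

Our inequalities are $\{0,\frac12\}$-cuts in the sense of Caprara and Fischetti (1996). On their support, they are blossom inequalities for $b$-matchings (Edmonds 1965), and the facets of capacitated $b$-matching polytopes are known (Cook and Pulleyblank 1987). Those results do not decide our question, because the order also restricts the edges outside the support. Our auxiliary graph is a variant of the node-splitting construction of Tutte (1954). We analyze it with the Gallai–Edmonds theorem and a theorem of Pulleyblank and Edmonds (1974).

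### 1.3 Notations

For $W\subseteq V$, let $E(W)$ be the set of edges inside $W$, and $\delta(W)$ the set of edges with exactly one end in $W$. For disjoint $W,W'$, let $[W,W']$ be the set of edges between them. For a partition $\Pi$ of $V$, let $\delta(\Pi)$ be the set of edges joining different parts. We write $x(B)=\sum_{e\in B}x_e$.

We fix a salesman $k$ and usually drop his index. Thus $S=S_k$ and $T=T_k=\{t_1,\dots,t_\tau\}$, with indices modulo $\tau$. The edges $e_j=t_jt_{j+1}$ are the *ring edges*, and $R$ is the set of ring edges. The other edges between terminals are *chords*, and $E^*$ is the set of all edges that are not chords. An *arc* is a set of cyclically consecutive terminals. A set of terminals is *stable* if it contains no two consecutive ones.

A matching is *near-perfect* if it misses exactly one node. A graph is *factor-critical* if each of its nodes is missed by some near-perfect matching.

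### 1.4 Paper organization

Section 2 recalls the formulation and reduces facet questions to one salesman. Section 3 settles the Steiner F-partition inequalities. Section 4 introduces the new family and studies its facets, and Section 5 gives two further properties of it. Section 6 concludes. The sufficiency part of Theorem 2 is proved in the Appendix.

## 2 Integer linear programming formulation

### 2.1 ILP formulation

The formulation of Borne et al. (2013) has a binary variable $x^k_e$ for the use of edge $e$ by salesman $k$, and a binary variable $y_e$ for the purchase of $e$. For consecutive terminals $t,t'$ of $k$, let $G^k_{tt'}$ be $G$ without the other terminals of $k$. For every $k\in K$, the constraints are

$$x^k(\delta_{G^k_{tt'}}(W))\ge1\quad\text{for all consecutive } t,t' \text{ and } W\subset V(G^k_{tt'}) \text{ with } t\in W,\ t'\notin W,\tag{1}$$

$$x^k(\delta(v))\le2\quad\text{for all } v\in V,\tag{2}$$

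$$x^k_e\le y_e\quad\text{for all } e\in E.\tag{3}$$

We denote by $P$ the convex hull of the binary solutions. This is the polytope MSTSPOC$(G,K,T)$ of Mahjoub et al. (2025). The assumptions of Sect. 1.1 hold throughout.

### 2.2 Associated polytope

A *route* is an edge set whose incidence vector satisfies (1) and (2) for our salesman. For each ring edge $e=tt'$, a route contains a path from $t$ to $t'$ with inner nodes in $S$. We call it *section $e$*. Since degrees are at most two and $\tau\ge3$, the sections form a tour. Hence a route is a tour together with node-disjoint paths and cycles, possibly none, on the unvisited Steiner nodes. We shall often use the following consequence.

**Remark 1** If a route joins a Steiner node $s$ to two terminals $t,t'$, then these are consecutive and $t\,s\,t'$ is a section.

No route contains a chord, so we omit the chord variables. Let $Q\subseteq\mathbb R^{E^*}$ be the convex hull of the routes. It satisfies the *degree equations* $x(\delta(t))=2$, $t\in T$. The first lemma is the one-salesman form of Proposition 1 of Mahjoub et al. (2025). It only needs $|S|\ge2$.

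**Lemma 1** *Every equation $rx=\beta$ of $Q$ is a combination of the degree equations.*

*Proof* Let $s,s'\in S$ and $tt'\in R$. Comparing $R$ with $R+ss'$ gives $r_{ss'}=0$. Comparing the sections $t\,s\,t'$ and $t\,s'\,s\,t'$ then shows that $r_{ts}$ has a value $\lambda_t$ independent of $s$. Comparing $t\,s\,t'$ with $tt'$ gives $r_{tt'}=\lambda_t+\lambda_{t'}$. □

**Lemma 2** *If $Z\subseteq S$, $B\subseteq E$ and $|B|\le|Z|$, then some tour avoids $B$ and has all its Steiner nodes in $Z$.*

*Proof* At least $|B\cap R|$ nodes of $Z$ are not joined to a terminal by an edge of $B$. Start from $R$ and subdivide the edges of $B\cap R$ by distinct such nodes. □

Given a valid inequality for $Q$, a route is *tight* if it satisfies the inequality with equality.

**Lemma 3** *A valid inequality $ax^k\le\alpha$ defines a facet of $P$ if and only if it defines a facet of $Q$ and every edge is avoided by some tight route.*

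*Proof* *Necessity.* The projection of $P$ on $x^k$ is $Q$, and taking preimages preserves strict inclusion of faces. So the inequality defines a facet of $Q$. If all tight routes contained $e$, the face of $P$ would be strictly contained in the face $y_e=1$, which is proper by Lemma 2.

*Sufficiency.* Let $\sum_l r^lx^l+qy=\beta$ hold on the face. Given $e$, choose a route avoiding $e$ for every salesman, that of $k$ being tight. Both values of $y_e$ are then possible, so $q_e=0$. With $y=\mathbf 1$, the routes can be chosen independently. Hence $r^lx^l$ is constant on $P$ for $l\ne k$, and $r^kx^k$ is constant on the facet of $Q$. The equation is thus a combination of $ax^k=\alpha$ and equations of $P$. □

**Lemma 4** *Suppose that $ax^k\le\alpha$ defines a facet of $P$.*

1. *For each $s\in S$, some tight route has no edge between $s$ and $T$.*
2. *If $e\in E^*$ lies in no tight route, then every route avoiding $e$ is tight.*

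*Proof* If 1) fails, the facet lies in the proper face $x(\delta(s))=2$. The inclusion is strict, since the latter face contains the route formed by $R$ and a triangle of Steiner nodes through $s$. This is impossible. In 2), the facet lies in the proper face $x_e=0$, and hence equals it. □

## 3 Facial investigation of the F-partition inequalities

Let $\Pi=(V_0,\dots,V_p)$, $p\ge2$, be a partition of $V$ in which each of $V_1,\dots,V_p$ contains a terminal. Let $F\subseteq\delta(V_0)$ with $|F|=2h+1$. The *Steiner F-partition inequality*, numbered (27) in Mahjoub et al. (2025), is

$$x(\delta(\Pi)\setminus F)\ge p-h.\tag{4}$$

For the incidence vector $x$ of a route $U$, counting edges gives

$$2\big(x(\delta(\Pi)\setminus F)-p+h\big)+1=\sum_{i=1}^p\big(x(\delta(V_i))-2\big)+\big|(U\cap\delta(V_0))\,\triangle\,F\big|.\tag{5}$$

The terms on the right are nonnegative integers, and $U$ is tight exactly when their sum is 1.

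**Example 1** Let $\tau=5$, $V_0=S$, $V_i=\{t_i\}$ and $F=\{t_1s_1,\dots,t_5s_5\}$, with distinct Steiner nodes $s_i$. These data satisfy the hypotheses of Theorem 9 of Mahjoub et al. (2025). By Remark 1, a route containing $t_1s_3$ avoids $t_3s_3$, so by (5) it is not tight. The route $R$ avoids $t_1s_3$ and is not tight either. By Lemma 4, (4) does not define a facet.

**Theorem 1** *Inequality (4) defines a facet of $P$ if and only if $\tau=3$ and one of the following holds.*

1. *$p=2$, $V_0=\{s\}$ with $s\in S$, one of $V_1,V_2$ is a single terminal $t$, and $F=\{st\}$.*
2. *$p=3$, $V_0=S$, and $F$ is a matching with three edges.*

In case 1), (4) is just the Steiner cut inequality $x(\delta(\{s,t\}))\ge2$.

*Proof* *Necessity.* Assume that (4) defines a facet.

**Claim 1** Every edge of $E^*$ lies in a tight route.

Suppose that $e$ does not. By Lemma 4, all routes avoiding $e$ are tight. If $|F|\ge3$, Lemma 2 gives a tour avoiding $e$ and two edges of $F$, contrary to (5). So $F=\{f\}$, and by (5) a tour avoiding $e$ and $f$ has no edge in $\delta(V_0)$. Such a tour exists, and hence $V_0\subseteq S$.

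Take $s\in V_0$, a terminal $t$ with $ts\notin\{e,f\}$, and the successor $t'$ of $t$. As $|S|\ge4$, there is $s'\in S-s$ with $ss',s't'\notin\{e,f\}$. In $R$, replace $tt'$ by $t\,s\,s'\,t'$. The edge $f$ is not a ring edge. If $e$ is one of the remaining ring edges, subdivide it by a further Steiner node. There are at least two choices, and one of them avoids $f$. The resulting tour avoids $e,f$ and crosses $\delta(V_0)$, a contradiction.

**Claim 2** Suppose that $X$ and $V\setminus X$ both contain terminals, and that the tour of every tight route crosses $\delta(X)$ exactly twice. Then $X\cap T$ is an arc. Moreover, either $X$ is a single terminal, or $X\cap S\ne\emptyset$ and $|T\setminus X|\le2$.

Such a tour meets $X$ in a single path, so $X\cap T$ is an arc. If $X\subseteq T$ and $|X|\ge2$, the ring edges inside $X$ lie in all tight routes, contrary to Lemma 3. Now let $s\in X\cap S$ and suppose that $|T\setminus X|\ge3$. Some terminal $t$ lies outside $X$ together with both its neighbours on the ring. By Claim 1, a tight route contains $ts$. The section through $ts$ crosses $\delta(X)$ at least twice, and two more crossings are needed to visit $X\cap T$. This contradiction proves the claim.

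A tour crosses a cut an even number of times. So, by (5), Claim 2 applies to $V_1,\dots,V_p$. We distinguish three cases.

*Case 1. $F=\{f\}$.* Say $f\in[V_0,V_1]$, and let $X=V_0\cup V_1$. The slack of (4) equals

$$x([V_0,V_1]-f)+\tfrac12\big(x(\delta(X))-2\big)+\tfrac12\sum_{i\ge2}\big(x(\delta(V_i))-2\big).$$

Thus $[V_0,V_1]\cap E^*\subseteq\{f\}$ by Claim 1, and Claim 2 applies to $X$. In particular, $X$ contains a Steiner node $s$. If $V_0$ contained a terminal, then $[V_0,V_1]$ would contain both a ring edge and an edge at $s$. So $V_0\subseteq S$ and $[V_0,V_1]\subseteq E^*$. It follows that $V_0=\{s\}$, $V_1=\{t\}$ and $f=st$. Claim 2 gives $\tau=3$.

Suppose that $p=3$. We may assume that $V_2$ contains a Steiner node $s'$. In $R$, subdivide by $s'$ the edge from $t$ to the terminal of $V_3$. This tour satisfies $x(\delta(X))=2$ but crosses $\delta(V_2)$ four times. So the face of (4) is strictly contained in the face $x(\delta(X))=2$. The latter is proper, as $R+ss'$ shows, a contradiction. Hence $p=2$ and 1) holds.

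In the other two cases, $|F|\ge3$. By Lemma 3, Claim 1 and (5), for each edge $g$ in $F$ or in $\delta(V_0)\cap E^*$ there is a route $U_g$ with

$$U_g\cap\delta(V_0)=F\triangle\{g\},\qquad |U_g\cap\delta(V_i)|=2\quad(i=1,\dots,p).\tag{6}$$

In particular, $F$ contains no chord.

*Case 2. $|F|\ge3$ and $S\not\subseteq V_0$.* Say $V_1$ contains a Steiner node. By Claim 2, $|T\setminus V_1|\le2$, so $p\le3$.

If $p\le h$, tight routes avoid $\delta(\Pi)\setminus F$. By Claim 1, the left-hand side of (4) then vanishes on $Q$, which is impossible. If $p=h+1$, then $|F|=2p-1$, and some $\delta(V_i)$, $i\ge1$, contains at most one edge of $F$. A tight route satisfies $1\ge x(\delta(V_i)\setminus F)\ge2-x(\delta(V_i)\cap F)$. So that edge exists and lies in all tight routes, contrary to Lemma 3.

Hence $p=3$, $|F|=3$ and $V_0\subseteq S$. Any two of $V_1,V_2,V_3$ are joined by a ring edge. If $F\cap\delta(V_i)=\emptyset$ for some $i\ge1$, then $\delta(V_i)$ alone contributes at least $2=p-h$ to (4). The ring edge between the other two parts then contradicts Claim 1. So each of the three cuts contains exactly one edge of $F$.

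Let $wv\in F$ with $w\in V_1$ and $v\in V_0$. Take $w'\in V_1-w$ and $g=w'v$. By (6) and (2), no edge of $U_g$ leaves $V_1\cup\{v\}$, a contradiction.

*Case 3. $|F|\ge3$ and $S\subseteq V_0$.* By Claim 2, $V_1,\dots,V_p$ are single terminals. Let $H$ be their union. Each $t\in H$ meets at most one edge of $F$. Indeed, suppose that it meets two. If some $g\in[t,S]$ is outside $F$, then $t$ has degree at least three in $U_g$. If $[t,S]\subseteq F$, the same holds for any $g\in F$. Consequently, $|H|\ge3$.

Suppose that $\tau\ge4$, and first that $F$ contains an edge $ts$ with $s\in S$. For each $t'\in H-t$, some $U_g$ contains both $ts$ and $t's$: take $g=t's$ if $t's\notin F$, and a third edge of $F$ otherwise. By Remark 1, $H$ consists of $t$ and its two neighbours $t^-,t^+$. These two are not consecutive, so the same argument shows that $F\cap[t^-,S]=\emptyset$. For $s'\in S-s$, the route $U_{ts'}$ contains $ts$ and $ts'$. Its section $t^-t$ therefore starts with an edge of $[t^-,S]$, contrary to (6).

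Next suppose that $F\subseteq R$. Let $f\in F$ have the end $t\in H$, and let $tt'$ be the other ring edge at $t$. If $t'\in H$, then for $s\in S$ the route $U_{ts}$ avoids $tt'$. So it uses an edge of $[t',S]$, contrary to (6). If $t'\notin H$, then $t$ has degree one in $U_g$ for $g\in F-f$, which is impossible.

Thus $\tau=3$, $H=T$, and $F$ has one edge at each terminal. If two of these shared a Steiner node, some $U_g$ would join that node to all three terminals. So 2) holds.

*Sufficiency.* In case 1), (4) is equivalent to $x(\delta(s))-2x_{st}\ge0$. This defines a proper face, which contains all routes of $G-s$. Let $rx=\beta$ hold on the face. By Lemma 1 applied to $G-s$, we may subtract degree equations so that $r$ vanishes outside $\delta(s)$ and $\beta=0$. For every $v\notin\{s,t\}$, some tour contains the path $t\,s\,v$. It is tight, so $r_{sv}=-r_{st}$. Hence the face is a facet of $Q$. By Lemma 2, each edge is avoided by a tour of $G-s$, and Lemma 3 applies.

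Case 2) is the case $\tau=3$ of Corollary 1 below, whose proof does not use the present theorem. □

## 4 Valid and facet-defining inequalities

### 4.1 Star F-partition inequalities

In Example 1, no route contains both $t_1s_3$ and $t_3s_3$. This suggests adding $t_1s_3$ to $F$ and counting the two edges as one.

Let $H\subseteq T$ be a nonempty set, the *handle*, and let $F\subseteq\delta(H)\cap E^*$. For $s\in S$, put $N(s)=\{t\in H: st\in F\}$. The pair $(H,F)$ is *admissible* if every $N(s)$ is stable and the number

$$\kappa(F)=|F\cap R|+|\{s\in S:N(s)\ne\emptyset\}|$$

is odd. A Steiner node $s$ is a *centre* if $N(s)\neq\emptyset$, and is *spare* otherwise. We denote the set of centres by $C$. The set $F$ splits into $\kappa(F)$ *teeth*: its individual ring edges, and the *stars* $[s,N(s)]$, $s\in C$.

**Proposition 1** *If $(H,F)$ is admissible, then*

$$x(E(H))+x(F)\le|H|+\frac{\kappa(F)-1}{2}\tag{7}$$

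*is valid for $P$.*

*Proof* By the degree equations, twice the slack of (7), plus one, equals

$$x(\delta(H)\setminus F)+\big(\kappa(F)-x(F)\big).\tag{8}$$

By Remark 1, a route has at most one edge in each tooth. So, for a route, (8) is nonnegative. Being an odd integer, it is at least 1. □

We call (7) a *star F-partition inequality*. Let $\Pi$ consist of $V_0=V\setminus H$ and the $p=|H|$ single terminals of $H$. Then (7) is equivalent to

$$x(\delta(\Pi)\setminus F)\ge p-\left\lfloor\frac{\kappa(F)}2\right\rfloor ,$$

which is (4) with $|F|$ replaced by $\kappa(F)\le|F|$.

A *defect* of a route is a tooth that it misses, or an edge of $\delta(H)\setminus F$ that it uses. By (8), a route is tight if and only if it has exactly one defect. We call $(H,F)$ *reduced* if every terminal of $H$ belongs to some $N(s)$. The next lemma allows us to consider reduced pairs only.

**Lemma 5** *Suppose that $(H,F)$ is admissible, that there is a spare node, and that (7) defines a facet of $P$. Then every edge of $E^*$ lies in a tight route. Moreover, the same inequality arises from a reduced admissible pair with the same stars.*

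*Proof* Let $u$ be spare. Suppose that $e\in E^*$ lies in no tight route, so that all routes avoiding $e$ are tight. Lemma 2 with $Z=\{u\}$ gives such a route that misses all stars. Hence $|C|\le1$, and there are at least three spare nodes. In $R$, subdivide both edges at some $t\in H$ by spare nodes, chosen so that $e$ is not one of the new edges. If $e$ is another ring edge, subdivide it by a third spare node. This tour avoids $e$ and has two defects, a contradiction.

Now let $t\in H$ belong to no $N(s)$, and let $e$ be a ring edge at $t$. If $e\in F$, a route avoiding $e$ has a second defect at $t$, contrary to Lemma 3. If $e\in\delta(H)\setminus F$, every route uses an edge of $\delta(H)\setminus F$ at $t$. Tight routes then miss no tooth and use no edge $t'u$ with $t'\in H-t$. By Lemma 3, $F$ has no ring edge, and by the first part it has no star. This contradicts the oddness of $\kappa(F)$.

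So both ring edges at $t$ lie in $E(H)$. Deleting $t$ from $H$ and adding these two edges to $F$ changes neither side of (7). Repeating this step gives a reduced pair. □

### 4.2 Facial aspect

Let $(H,F)$ be reduced and admissible. A *port* is a pair $(t,e)$, where $t\in H$ and $e\notin F$ is a ring edge at $t$. The *port graph* $\Gamma$ has the ports and the centres as nodes. It has two kinds of edges:

- each centre $s$ is joined to every port $(t,e)$ with $t\in N(s)$;
- for each ring edge $e=tt'$ in $E(H)$, the ports $(t,e)$ and $(t',e)$ are joined by an edge, the *link* $e$.

**Theorem 2** *Let $(H,F)$ be a reduced admissible pair with at least one spare node. Inequality (7) defines a facet of $P$ if and only if the following hold.*

1. *No terminal of $H$ has both its ring edges in $F$.*
2. *If $t\in T\setminus H$ has both its ring edges in $F$, then every $N(s)$, $s\in C$, contains a terminal consecutive to $t$.*
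3. *For all $s\in C$ and $t\in H\setminus N(s)$, there is $t'\in N(s)$, consecutive to $t$, such that $\Gamma-s$ has a perfect matching containing the link $tt'$.*
4. *$\Gamma$ is factor-critical.*

These conditions can be tested with polynomially many matching computations.

*Proof* *Necessity.* Let $u$ be spare. By Lemma 5, every edge of $E^*$ lies in a tight route.

1) If both ring edges at $t\in H$ are in $F$, a route containing $tu$ misses one of them. It then has two defects, so $tu$ lies in no tight route.

2) A tight route containing $ts$ misses a ring edge at $t$, and this is its defect. So it uses an edge $st'$ with $t'\in N(s)$, and Remark 1 applies.

For the other two conditions, we associate a matching $M(U)$ of $\Gamma$ with each tight route $U\supseteq F\cap R$. For every port $(t,e)$, consider the edge of section $e$ at $t$.

- If it is a star edge $ts$, match $(t,e)$ to $s$.
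- If it is $e$ and $e\in E(H)$, take the link $e$.
- Otherwise it is a defect, and the port is left uncovered.

A centre is covered exactly when its star is used. So $M(U)$ is near-perfect, and the node that it misses corresponds to the defect of $U$.

3) Let $U$ be a tight route containing $ts$. This edge is its defect, so $U$ uses all teeth. By Remark 1, it has a section $t\,s\,t'$ with $t'\in N(s)$. Put $e=tt'$. Then $M(U)$ misses $(t,e)$ and matches $(t',e)$ to $s$. Replacing the latter edge by the link $e$ gives the required matching.

4) Let $D$ be the set of nodes of $\Gamma$ missed by some near-perfect matching. By Lemma 4, each star is missed by a tight route, so $C\subseteq D$. A tight route through $tu$ shows that each $t\in H$ has a port in $D$. As the pair is reduced, every port is adjacent to a centre. Hence every node of $A=V(\Gamma)\setminus D$ has a neighbour in $D$.

For a graph with a near-perfect matching, the Gallai–Edmonds theorem (see Lovász and Plummer 1986) states that the number of components induced by $D$ is one more than the number of neighbours of $D$ outside $D$. So $\Gamma[D]$ has $c=|A|+1$ components.

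For $t\in H$, the ports of $t$ that are in $D$ and the centres $s$ with $t\in N(s)$ all lie in one component $L(t)$. Every component contains a centre, and is therefore of this form. Thus $c\le|H|$.

Fix $t\in H$ and a component $L\ne L(t)$, and choose a centre $s\in L$. Then $t\notin N(s)$. The proof of 3) gives a ring edge $e=tt'$ with $t'\in N(s)$ and $(t,e)\in D$. The port $(t',e)$ is adjacent to $(t,e)\in L(t)$ and to $s\in L$, so it belongs to $A$. This port determines both $t$ and $L=L(t')$. Consequently,

$$c-1=|A|\ge|H|(c-1)\ge c(c-1).$$

Hence $c=1$ and $A=\emptyset$, that is, $\Gamma$ is factor-critical.

*Sufficiency.* See Appendix A. □

### 4.3 Explicit facets

The following example exists for every $\tau\ge5$.

**Example 2** Let $H=\{t_1,t_2,t_4\}$ and $F\cap R=\{e_\tau,e_2,e_3\}$. Take two centres, with $N(s)=\{t_1,t_4\}$ and $N(s')=\{t_2,t_4\}$. Then $\Gamma$ is the 5-cycle $s,(t_1,e_1),(t_2,e_1),s',(t_4,e_4)$. Condition 2) concerns only $t_3$, and the link $e_1$ serves for condition 3). We obtain the facet

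$$x(\{e_\tau,e_1,e_2,e_3\})+x_{st_1}+x_{st_4}+x_{s't_2}+x_{s't_4}\le5.$$

For $H=T$, conditions 1) and 2) hold trivially. We first treat the odd wheels.

**Corollary 1** *Let $\tau$ be odd, $|S|>\tau$, and let $s_1,\dots,s_\tau$ be distinct Steiner nodes. Put*

$$F=\{s_it_{i+2j}: 1\le i\le\tau,\ 0\le j\le(\tau-3)/2\}.$$

*Then $x(R)+x(\delta(T)\setminus F)\ge(\tau+1)/2$ defines a facet of $P$.*

*Proof* The pair $(T,F)$ is reduced and admissible, with $\kappa(F)=\tau$. The paths $s_i,(t_i,e_i),(t_{i+1},e_i),s_{i+1}$ form a Hamiltonian cycle of $\Gamma$ of odd length $3\tau$. So $\Gamma$ is factor-critical.

By symmetry, it suffices to check 3) for $s_0=s_\tau$, where $N(s_0)=\{t_0,t_2,\dots,t_{\tau-3}\}$. The perfect matching of the cycle minus $s_0$ contains the links $e_0,e_2,\dots,e_{\tau-1}$. The links $e_0,e_2,\dots,e_{\tau-3}$ serve for $t_1,t_3,\dots,t_{\tau-2}$, and $e_{\tau-1}$ serves for $t_{\tau-1}$. □

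This facet has the same right-hand side as (4) for the matching $\{s_it_i\}$, but $\tau(\tau-3)/2$ fewer variables on the left. The freedom in choosing the stars gives many more facets.

**Corollary 2** *Let $m\ge1$, $|S|\ge2m+2$, $\tau\ge m+7$ and $d=\lfloor(\tau-m-7)/3\rfloor$. Then the inequalities (7) with $H=T$ define at least $2^{(2m-2)d}$ distinct facets of $P$. For $n=|V|$, $m=\lfloor n/6\rfloor$ and $|S|=2m+2$, this number is $2^{n^2/18-O(n)}$.*

*Proof* Colour $t_1,\dots,t_6$ with $1,2,3,1,2,3$, and colour $t_7,\dots,t_{m+6}$ alternately with $1,2,1,\dots$. Among $e_1,\dots,e_{m+5}$, there are $m+1$ edges with colours $\{1,2\}$, two with $\{2,3\}$ and two with $\{1,3\}$. Extend this to a proper 3-colouring of the ring.

Fix $2m+1$ centres: $m$ of colour 1, $m$ of colour 2 and one of colour 3. For one centre $s$ of each colour, let $N(s)$ be a maximal stable set containing all terminals of that colour. For each of the other $2m-2$ centres, take the terminals of its colour among $t_1,\dots,t_{m+6}$. Add one of $t_{m+5+3i},t_{m+6+3i}$ for each $i=1,\dots,d$, and extend the result to a maximal stable set $N(s)$. This gives $2^{(2m-2)d}$ different reduced admissible pairs with a common spare node $u$.

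We claim that, for every centre $s$ and every ring edge $e$, the graph $\Gamma-s$ has a perfect matching containing the link $e$. The other centres can be split into $m$ pairs of differently coloured centres, at most one pair involving colour 3. Give each pair its own ring edge among $e_1,\dots,e_{m+5}$, with the same colours and different from $e$. Match the pair to the two ports of that edge, and take all remaining links. This proves the claim.

Condition 3) follows, since each $N(s)$ is maximal. The claim also shows that every centre is missed by a near-perfect matching. For a port $(t,e)$ with $e=tt'$, apply the claim to a centre $s$ with $t'\in N(s)$, and replace the link $e$ by the edge from $s$ to $(t',e)$. So 4) holds.

Finally, two inequalities defining the same facet agree up to scaling and degree equations. Ours have 0/1 coefficients and vanish on $[u,T]$, so they define distinct facets. □

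## 5 Further properties

### 5.1 Other coefficients

Call an edge set $B\subseteq R\cup[T,S]$ *scattered* if it joins no Steiner node to two consecutive terminals. The support of (7) is scattered. The next theorem is a converse.

**Theorem 3** *Let $ax^k\le\alpha$ define a facet of $P$, where $a\ge0$ has scattered support. Then this facet is defined by a nonnegativity constraint or by a star F-partition inequality.*

*Proof* Let $B$ be the support of $a$. Put $b_v=2$ for $v\in T$ and $b_v=1$ for $v\in S$. By a $b$-matching we mean a subset of $B$ with degree at most $b_v$ at each node $v$. By Remark 1, every route meets $B$ in a $b$-matching.

Conversely, every $b$-matching $M$ lies in a route. At each terminal $t$, assign the edges of $M\cap[t,S]$ to distinct ring edges at $t$ that are not in $M$. According as a ring edge $tt'$ receives zero, one or two edges, use a section $tt'$, $t\,s\,t'$ or $t\,s\,s'\,t'$ containing them. As $a\ge0$, it follows that $\alpha$ is the maximum of $ax$ over the $b$-matchings.

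Only the ring edges need an explicit capacity. So, by Edmonds' theorem on capacitated $b$-matchings (see Schrijver 2003, Chap. 32), the convex hull of the $b$-matchings is given by $x\ge0$, $x_e\le1$ for $e\in B\cap R$, $x(B\cap\delta(v))\le b_v$ for $v\in V$, and

$$x(B\cap E(W))+x(F')\le\frac{b(W)+|F'|-1}2\tag{9}$$

for all $W\subseteq V$ and $F'\subseteq B\cap R\cap\delta(W)$ with $b(W)+|F'|$ odd. By duality, $ax\le\alpha$ is a nonnegative combination of these constraints.

Each of them follows from the degree equations, nonnegativity, inequalities (7), and *tooth inequalities* $x(J)\le1$, where $J$ is a ring edge or a star joining a Steiner node to a stable set. This is clear except for (9). There, put $H=W\cap T$ and $F=F'\cup(B\cap[H,W\cap S])$. The left-hand side of (9) is at most $x(E(H))+x(F)$, and $\kappa(F)\le|W\cap S|+|F'|$. If the last relation is an equality, then (9) follows from (7). Otherwise, it follows from

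$$2x(E(H))+2x(F)=2|H|+x(F)-x(\delta(H)\setminus F)\le2|H|+\kappa(F).$$

Hence the facet is defined by a nonnegativity constraint, an inequality (7) or a tooth inequality. Lemmas 3 and 4 exclude the last possibility. □

### 5.2 Separation

**Proposition 2** *Let $\bar x\in\mathbb R^{E^*}$ satisfy the degree equations, and fix a handle $H$. With $O(\tau|S|)$ arithmetic operations, one can find a most violated inequality (7) with handle $H$, or decide that none is violated.*

*Proof* By (8), we must minimize

$$\bar x(\delta(H))+\sum_{J\text{ tooth of }F}\big(1-2\bar x(J)\big),$$

and there is a violation exactly when the minimum is below 1. The best star at $s\in S$ is given by a nonempty stable subset of $H$ of maximum weight, for the weights $\bar x_{st}$. Dynamic programming along the ring finds it in $O(\tau)$ operations. This leaves one candidate tooth for each Steiner node and for each ring edge of $\delta(H)$. Select the candidates with $1-2\bar x(J)<0$. If their number is even, apply the usual parity correction for blossoms: add or remove a candidate minimizing $|1-2\bar x(J)|$. □

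In particular, one call with $H=T$ covers all the facets of Corollaries 1 and 2.

## 6 Conclusion

We have determined all facet-defining Steiner F-partition inequalities of the MSTSPOC polytope, and found that they occur only with three terminals. Replacing edges by stars gives a family that has facets for every $\tau\ge5$. In the presence of a spare node, these facets are recognized by matching conditions.

Two questions remain open. Theorem 2 does not cover the pairs for which every Steiner node is a centre, and we do not know the complexity of separating (7) when the handle is not given. We have also not tested the new inequalities computationally.

## A Appendix: Proof of Theorem 2 (Sufficiency)

### A.1 A lemma on factor-critical graphs

Pulleyblank and Edmonds (1974) proved the following. If $B$ is a 2-connected factor-critical graph, then $x(E(B))\le(|V(B)|-1)/2$ defines a facet of its matching polytope. That polytope is full-dimensional. Hence edge weights that give all near-perfect matchings of $B$ the same weight are constant.

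**Lemma 6** *In a factor-critical graph, every edge lies on a cycle. Edge weights that give all near-perfect matchings the same weight are constant on each cycle.*

*Proof* The graph is connected. Let $B$ be a block containing an edge. Each component $L$ of the graph minus $V(B)$ is attached to a single node $v$ of $B$. A near-perfect matching missing $v$ shows that $L$ has a perfect matching. By parity, no near-perfect matching missing a node of $B$ has an edge between $v$ and $L$. So $B$ is factor-critical. In particular, it is not a single edge, and is therefore 2-connected.

All near-perfect matchings of $B$ extend to the whole graph by one fixed perfect matching of the components $L$. By the result just quoted, the weights are constant on $B$. □

### A.2 Tight routes

Assume conditions 1)–4), and let $u$ be spare. By 1), each terminal of $H$ has a port. We have $|C|\ge2$. Otherwise $H=N(s)$ would be stable and every port would have degree one, contrary to Lemma 6. So the route $R$ has at least two defects, and the face of (7) is proper.

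Let $M$ be a near-perfect matching of $\Gamma$. The *mate* of a port not covered by a link is the centre matched to it, or $u$ if the port is missed. We define a tour $U(M)$ by choosing the section for each ring edge $e=tt'$ as follows.

- If $e$ has no port, or if the link $e$ is in $M$, take the edge $e$.
- Otherwise, if $t,t'\in H$, take $t\,v\,v'\,t'$, where $v,v'$ are the mates of $(t,e),(t',e)$.
- Otherwise, say $t\in H$ and $t'\notin H$, take $t\,v\,t'$, where $v$ is the mate of $(t,e)$.

This tour contains $F\cap R$. Its only defect is the star of the missed centre, or the edge $tu$ at the missed port. So it is tight. For each $s\in C$, fix a matching $M_s$ missing only $s$, and write $U^s=U(M_s)$. In $U^s$, the node $s$ and all spare nodes are isolated.

### A.3 Determination of the coefficients

Let $rx=\beta$ hold for all tight routes. After subtracting degree equations, we may assume that $r_{tu}=0$ for all $t\in T$. We show that $r$ is constant on the support of (7) and zero elsewhere.

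*Step 1. Edges between Steiner nodes.* Adding to $U^s$ an edge between two isolated nodes leaves it tight. Hence $r_{vw}=0$ whenever $v$ is spare and $w\in S-v$.

Let $s,s'$ be distinct centres. The tour $U^s$ has an edge $s'w$ with $w\notin H$. Replacing this edge by $s'\,u\,w$, or by $s'\,s\,u\,w$, gives two tight tours. Thus $r_{s'u}=r_{s's}+r_{su}$, and so $r_{ss'}=0$.

*Step 2. Edges $tw\notin F$ with $t\in T$ and $w\in S-u$.* It suffices to find a tight tour that contains $tw$ and does not visit $u$. Indeed, subdividing $tw$ by $u$ does not change the number of defects, and so $r_{tw}=r_{tu}+r_{uw}=0$. There are four cases.

(a) $t\in H$ and $w$ is spare. Take $U(M)$ for a matching $M$ missing a port of $t$, and put $w$ in the place of $u$.

(b) $t\in H$ and $w\in C$. Take $t'$ and the matching $M$ given by condition 3) for $w$ and $t$. In $U(M)$, replace $tt'$ by $t\,w\,t'$. The only defect is now $tw$.

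(c) $t\notin H$ and some ring edge $e$ at $t$ is not in $F$. Let $s=w$ if $w\in C$, and let $s$ be any centre otherwise. In $U^s$, the edge of section $e$ at $t$ has no end in $H$. Subdivide it by $w$.

(d) $t\notin H$ and both ring edges at $t$ are in $F$. If $w\in C$, condition 2) gives $t'\in N(w)$ consecutive to $t$. In $U^w$, replace $tt'$ by $t\,w\,t'$. If $w$ is spare, take any $t'$ consecutive to $t$. Then $t'\in H$, so $t'\in N(s)$ for some centre $s$. In $U^s$, replace $tt'$ by $t\,w\,s\,t'$. In both situations, the only defect is the missed tooth $tt'$.

*Step 3. Ring edges $e=tt'$ outside $E(H)$.* If $t,t'\notin H$, subdividing $e$ by $u$ in some $U^s$ gives a tight tour, so $r_e=0$. If $t\in H$, $t'\notin H$ and $e\notin F$, let $M$ miss $(t,e)$. Replacing $t\,u\,t'$ by $e$ in $U(M)$ gives a tight tour, so again $r_e=0$.

If $t\in H$ and $e\in F$, let $s$ be any centre with $t\in N(s)$. Replacing $e$ by $t\,s\,t'$ in $U^s$ gives a tight tour. Since $r_{st'}=0$, we obtain

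$$r_e=r_{ts}\qquad\text{for all } s \text{ with } t\in N(s).\tag{10}$$

Thus $r$ vanishes outside the support of (7).

*Step 4. The support.* Give the edge of $\Gamma$ between $s$ and $(t,e)$ the weight $r_{st}$, and give the link $e$ the weight $r_e$. By Steps 1–3, a near-perfect matching $M$ has weight

$$r(U(M))-r(F\cap R)=\beta-r(F\cap R).$$

By Lemma 6, the weights are constant on every cycle of $\Gamma$.

All edges of $F$ at a terminal $t\in H$ have a common coefficient $\rho_t$. If $t$ has a ring edge in $F$, this is (10). Otherwise $t$ has two ports, and they form a 4-cycle with any two centres adjacent to them.

Every link $tt'$ lies on a cycle. A port meets at most one link, so this cycle continues to a centre at both ends of the link. Hence $\rho_t=r_{tt'}=\rho_{t'}$. Therefore $\rho_t$ has a constant value $\rho_X$ on each maximal arc $X$ of $H$.

Let $\Gamma_X$ be the subgraph induced by $C$ and the ports of $X$. All its edges have weight $\rho_X$. It is connected, because ports of the same terminal have a common neighbour, consecutive terminals of $X$ are joined by a link, and every $N(s)$, $s\in C$, meets $X$ by condition 3).

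Let $Y\neq X$ be another maximal arc. Take a shortest path of $\Gamma_X$ among those joining two distinct centres. Its inner nodes are ports of $X$. Together with a path of $\Gamma_Y$ between the same centres, it forms a cycle. So $\rho_X=\rho_Y$.

Thus $r$ is a multiple of the coefficient vector of (7), and (7) defines a facet of $Q$.

*Step 5. Passing to $P$.* The edges at a centre $s$ or at a spare node are avoided by $U^s$. Each ring edge outside $E(H)$ is avoided by a tight tour of Step 3. A ring edge $e\in E(H)$ is avoided by $U(M)$ when $M$ misses a port of $e$. Chords are avoided by all routes. By Lemma 3, (7) defines a facet of $P$. □

## References

Ascheuer N, Jünger M, Reinelt G (2000) A branch & cut algorithm for the asymmetric traveling salesman problem with precedence constraints. Comput Optim Appl 17:61–84

Balas E, Fischetti M, Pulleyblank WR (1995) The precedence-constrained asymmetric traveling salesman polytope. Math Program 68:241–265

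Borne S, Mahjoub AR, Taktak R (2013) A branch-and-cut algorithm for the multiple Steiner TSP with order constraints. Electron Notes Discrete Math 41:487–494

Caprara A, Fischetti M (1996) {0, 1/2}-Chvátal–Gomory cuts. Math Program 74:221–235

Cook W, Pulleyblank WR (1987) Linear systems for constrained matching problems. Math Oper Res 12(1):97–120

Edmonds J (1965) Maximum matching and a polyhedron with 0,1-vertices. J Res Nat Bur Stand B 69:125–130

Lovász L, Plummer MD (1986) Matching theory. North-Holland

Mahjoub AR (1994) Two-edge connected spanning subgraphs and polyhedra. Math Program 64:199–208

Mahjoub AR, Pesneau P (2008) On the Steiner 2-edge connected subgraph polytope. RAIRO Oper Res 42(3):259–283

Mahjoub AR, Taktak R, Uchoa E (2025) The multiple Steiner TSP with cyclic order on terminals: valid inequalities and polyhedra. J Comb Optim 49:89

Pulleyblank WR, Edmonds J (1974) Facets of 1-matching polyhedra. In: Hypergraph Seminar, Lecture Notes in Mathematics 411, pp 214–242. Springer

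Schrijver A (2003) Combinatorial optimization: polyhedra and efficiency. Springer

Taktak R (2024) A branch-and-cut algorithm for the multiple Steiner TSP with order constraints. Ann Oper Res

Tutte WT (1954) A short proof of the factor theorem for finite graphs. Can J Math 6:347–352
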